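\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[total={6.4in,8.6in]}{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\hmu}{\widehat{\mu}}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf\Large A Short Proof of Asymptotic Normality for Doubly Robust Optimal Policy Evaluation in Online Learning}
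\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for the value of the optimal policy helps an experimenter decide whether an adaptive study is worth continuing. Shen, Cai and Song obtained such an interval from their doubly robust estimator, DREAM, for linear contextual bandits run by upper confidence bounds, Thompson sampling or $\epsilon$-greedy. Their proof of asymptotic normality passes through round-by-round exploration bounds, a central limit theorem for the ridge coefficients, and maximal inequalities for empirical processes. We give a short, self-contained proof that needs none of these. It rests on the fact that the squared prediction errors at the greedy arm and at the optimal arm add up to $O_p(\log^2T)$ over $T$ rounds. The Cauchy--Schwarz inequality then reduces the estimator to a single martingale. The proof also gives consistency of the variance estimator, allows a singular limiting design, and weakens the required clipping rate from $tp_t^2\to\infty$ to $tp_t/\log t\to\infty$.
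\end{abstract}

\section{Introduction}

A contextual bandit algorithm learns a decision rule while it collects data. The experimenter often wants to know, during the run, what mean outcome the best rule can deliver. \citet{scs}, hereafter SCS, addressed this question with doubly robust interval estimation (DREAM). Their main result, Theorem~3 of that paper, says that the DREAM estimator is asymptotically normal around the optimal value and that its variance can be estimated consistently. It covers the Upper Confidence Bound (UCB), Thompson Sampling (TS) and $\epsilon$-Greedy (EG) algorithms. The purpose of the present paper is to prove this theorem more simply.

\subsection{Related Works and Challenges}

A proof has to overcome three difficulties. First, the fitted means can converge slowly. SCS obtain a root-$t$ rate from a central limit theorem for the ridge coefficients (their Theorem~2), which builds on a tail bound and on separate analyses of UCB and TS (their Lemma~4.1 and Theorem~1). That limit theorem inverts a limiting design matrix, which is singular when, for example, exploration dies out and one arm is never optimal. Second, DREAM is weighted by a probability of exploration that is averaged over the history. Under UCB and TS the weights therefore need not have conditional mean one. SCS handle the weights through three intermediate estimators and maximal inequalities over function classes. Third, the estimated policy must have regret $o_p(\sqrt T)$, however small the margin exponent is.

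We know of no other proof of the theorem. Its closest predecessor is the analysis of an inverse probability weighted estimator under EG by \citet{chen}, and related analyses treat interference \citep{xu} and matrix games \citep{xiang}. \citet{whitehouse} infer the value of policy improvement without a margin condition, using a different estimator and known positive propensities, which UCB does not provide. \citet{zshen} show that inference on a linear functional of the coefficients needs stability of the design only in the relevant direction. Our argument likewise controls only the directions that the estimator uses.

Several of our tools are borrowed. Splitting an online value estimator into a martingale and a remainder follows \citet{luedtke}. Lemma~\ref{lem:ridge} consists of the elliptical potential and self-normalized bounds \citep{laiwei,abbasi}, whose standard proofs we include. Charging the width of an unplayed arm to the played arm is a device from the regret analysis of TS \citep{agrawal}. Linear growth of the design along optimal features, and its combination with a margin condition, appear in the regret bounds of \citet{hao} and \citet{papini} under a full-rank hypothesis.

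\subsection{Our Contributions}

\textbf{The first contribution is a cumulative error bound that replaces the distribution theory of the ridge estimator.} DREAM involves the fitted mean at the greedy arm, and its bias also involves the fitted mean at the optimal arm. We show that the squared errors at these two arms sum to $O_p(\log^2T)$. For the greedy arm, one observation serves all three algorithms: UCB explores only toward the more uncertain arm, while TS and EG explore with probability at most one half.

\textbf{The second contribution is a proof of the theorem from one exact decomposition.} The Cauchy--Schwarz inequality bounds the error in the weights and the regret together, and the martingale central limit theorem is applied once. No result of SCS is used. Apart from textbook probability, everything is proved in Appendix~\ref{app:main}.

Sections~\ref{sec:form} and~\ref{sec:dream} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses forced exploration.

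\section{Problem Formulation}\label{sec:form}

We work in the setting of SCS. The letter $C$ denotes a finite nonrandom constant that does not depend on $t$ or $T$ and may change from line to line. We put $\ell_t=\log(t+2)$.

\subsection{Framework}

Let $\F_{t-1}$ contain everything generated before round $t$. In round $t$ a context $\bx_t\sim P_{\mathcal X}$ on $\mathcal X\subset\mathbb R^d$ is drawn independently of $\F_{t-1}$. An action $a_t\in\{0,1\}$ is then chosen, possibly with fresh independent randomization. Let $\G_t$ be generated by $\F_{t-1}$, $\bx_t$ and this randomization. The reward is $r_t=\mu(\bx_t,a_t)+e_t$, where $\mu(\bx,a)=\bx^\top\bb(a)$ and, for some $\sigma>0$,
\[
\E(e_t\mid\G_t)=0,\qquad \E(e_t^2\mid\G_t)=\sigma_{a_t}^2,\qquad \E\{\exp(ye_t)\mid\G_t\}\le \exp(\sigma^2y^2/2)\quad(y\in\mathbb R).
\]
The gap is $\Delta(\bx)=\mu(\bx,1)-\mu(\bx,0)$ and the optimal policy is $\pi^*(\bx)=\I\{\Delta(\bx)>0\}$. The target is $V^*=\E\mu^*(\bx)$, where $\mu^*(\bx)=\max_a\mu(\bx,a)$. For a fixed $\omega>0$, the ridge estimator is given by
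\[
\bA_t(a)=\omega\bI_d+\sum_{i\le t}\I(a_i=a)\bx_i\bx_i^\top,\qquad
\widehat{\bb}_t(a)=\bA_t(a)^{-1}\sum_{i\le t}\I(a_i=a)\bx_ir_i .
\]
It yields the fitted mean $\hmu_t(\bx,a)=\bx^\top\widehat{\bb}_t(a)$ and the greedy policy $\hp_t(\bx)=\I\{\hmu_{t-1}(\bx,1)>\hmu_{t-1}(\bx,0)\}$. The prediction error and the widths in round $t$ are
\[
\delta_t(\bx,a)=\hmu_{t-1}(\bx,a)-\mu(\bx,a),\quad
s_t(\bx,a)=\{\bx^\top\bA_{t-1}(a)^{-1}\bx\}^{1/2},\quad
\bar s_t(\bx)=\max_as_t(\bx,a).
\]

\subsection{Bandit Algorithms}

Write $a_t(\bx)$ for the action that would be taken at context $\bx$, so that $a_t=a_t(\bx_t)$.

\noindent\textbf{UCB and TS:} The action $a_t(\bx)$ maximizes the index $\hmu_{t-1}(\bx,a)+z_{t,a}s_t(\bx,a)$, with ties going to arm $0$. For UCB, $z_{t,a}=c_t$ is a given positive non-increasing sequence. For TS, the $z_{t,a}$ are independent $\mathcal N(0,\rho^2)$. This gives the action the same conditional law as sampling the coefficients from $\mathcal N_d\{\widehat{\bb}_{t-1}(a),\rho^2\bA_{t-1}(a)^{-1}\}$.

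\noindent\textbf{EG:} Let $\epsilon_t\in[0,1]$ be a given convergent sequence. An independent coin $J_t^\circ\sim\text{Bernoulli}(\epsilon_t/2)$ is tossed, and $a_t(\bx)$ differs from $\hp_t(\bx)$ exactly when $J_t^\circ=1$.

To treat the algorithms together, set $z_{t,a}=0$ for EG and $J_t^\circ=0$ for UCB and TS. As in Theorems~1--3 of SCS and their proofs, the actions follow one of these rules, and clipping is a hypothesis on the resulting design.

\subsection{Probability of Exploration}

The exploration indicator and the probability of exploration are
\[
J_t=\I\{a_t\ne\hp_t(\bx_t)\},\qquad \kappa_t(\bx)=\Pr\{a_t(\bx)\ne\hp_t(\bx)\}.
\]
The probability averages over the history, so $\kappa_t(\bx_t)=\E(J_t\mid\bx_t)$. Put $k_t=\E J_t^\circ\le1/2$ and $\kappa_\infty=\lim_tk_t$. Thus $\kappa_\infty=0$ for UCB and TS, and $\kappa_\infty=\lim_t\epsilon_t/2$ for EG. Lemma~\ref{lem:pred} shows that this constant agrees almost everywhere with the limit function $\kappa_\infty(\bx)$ of SCS.

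From now on an omitted context argument means $\bx_t$. We thus write $\hp_t$, $\pi_t^*$, $\Delta_t$, $\mu_t^*$, $\kappa_t$, $\delta_t(a)$, $s_t(a)$ and $\bar s_t$ for the values in round $t$.

\section{Doubly Robust Interval Estimation}\label{sec:dream}

Let $\hk_t(\cdot)$ be an estimator of $\kappa_t(\cdot)$ computed before $r_t$ is seen. It may use $\bx_t$ and $a_t$, so $\hk_t=\hk_t(\bx_t)$ is $\G_t$-measurable. As SCS do in Step~1 of their proof of Theorem~3, we take $0\le\hk_t\le\bar\kappa$ for a constant $\bar\kappa<1$. Asymptotic conditions alone would not keep the denominators below from vanishing in occasional rounds. The DREAM estimator is
\begin{equation}\label{eq:V}
\widehat V_T=\frac1T\sum_{t=1}^T\Big[w_t\{r_t-\hmu_{t-1}(\bx_t,\hp_t)\}+\hmu_{t-1}(\bx_t,\hp_t)\Big],\qquad w_t=\frac{1-J_t}{1-\hk_t}.
\end{equation}
With $f_T(\bx)=\hmu_T\{\bx,\hp_T(\bx)\}$, its variance estimator is
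\begin{equation}\label{eq:sig}
\widehat\sigma_T^2=\frac1T\sum_{t=1}^T\frac{\widehat\sigma^2_{\hp_t,t-1}}{1-\hk_t}
+\frac1T\sum_{t=1}^T\Big\{f_T(\bx_t)-\frac1T\sum_{i=1}^Tf_T(\bx_i)\Big\}^2 .
\end{equation}
Here $\widehat\sigma_{a,t}^2=\{N_t(a)-d\}^{-1}\sum_{i\le t}\I(a_i=a)\{r_i-\hmu_t(\bx_i,a)\}^2$, where $N_t(a)$ counts the pulls of arm $a$ up to round $t$. We set $\widehat\sigma_{a,t}^2=0$ while $N_t(a)\le d$.

\section{Theoretical Results}\label{sec:theory}

We bound the amount of exploration in Section~\ref{sec:expl}, deduce the cumulative error bound in Section~\ref{sec:pred}, and state the main theorem in Section~\ref{sec:main}. The assumptions carry the same numbers as in SCS.

\begin{assumption}(Boundedness)\label{A1}
We have $\|\bx\|_\infty\le L$ on $\mathcal X$, and $\boldsymbol\Sigma=\E(\bx\bx^\top)$ is positive definite.
\end{assumption}

\begin{assumption}(Clipping)\label{A2}
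There are constants $p_t>0$ such that, almost surely, for both arms and all sufficiently large $t$,
$\lambda_{\min}\{t^{-1}\sum_{i\le t}\I(a_i=a)\bx_i\bx_i^\top\}>p_t\lambda_{\min}(\boldsymbol\Sigma)$.
\end{assumption}

\begin{assumption}(Margin Condition)\label{A3}
For some $\gamma>0$, $\Pr\{|\Delta(\bx)|\le y\}=O(y^\gamma)$ as $y\downarrow0$.
\end{assumption}

\begin{assumption}(Rate Double Robustness)\label{A4}
With $\|y_t\|_{2,T}=(T^{-1}\sum_{t\le T}y_t^2)^{1/2}$, we have $\|\delta_t(a)\|_{2,T}\,\|\hk_t-\kappa_t\|_{2,T}=o_p(T^{-1/2})$ for $a=0,1$.
\end{assumption}

SCS impose clipping in every round. Assumption~\ref{A2} is weaker, since it may begin at a random time. After enlarging the constant, Assumption~\ref{A3} gives $\Pr\{|\Delta(\bx)|\le y\}\le Cy^\gamma$ for all $y\ge0$. The norms in Assumption~\ref{A4} are evaluated along the sample, as they are in the proof of SCS.

\subsection{Bounding the Probability of Exploration}\label{sec:expl}

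We begin with two standard facts that do not depend on how the actions are chosen.

\begin{lemma}{(Bounds for the online ridge estimator)}\label{lem:ridge}
Under Assumption~\ref{A1}:\\
(i) $\sum_{t\le T}s_t(a_t)^2\le C\ell_T$;\\
(ii) there is a random variable $K$ with $\E K^2<\infty$ such that, for all $t$, $\bx$ and $a$,
\[
|\delta_t(\bx,a)|\le K\sqrt{\ell_t}\,s_t(\bx,a)\qquad\text{and}\qquad|z_{t,a}|\le K\sqrt{\ell_t}.
\]
\end{lemma}

By (ii), each fitted mean and each index lies within $2K\sqrt{\ell_t}\,\bar s_t(\bx)$ of the true mean. Hence, under all three algorithms,
\begin{equation}\label{eq:band}
|\Delta(\bx)|>4K\sqrt{\ell_t}\,\bar s_t(\bx)\quad\Longrightarrow\quad
\hp_t(\bx)=\pi^*(\bx)\ \text{ and }\ \I\{a_t(\bx)\ne\hp_t(\bx)\}=J_t^\circ .
\end{equation}
Part (i) concerns only the arm that is played. The next lemma extends it to both arms on exploring rounds, and concludes that $J_t$ rarely differs from the independent coin $J_t^\circ$.

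\begin{lemma}{(Cumulative exploration)}\label{lem:expl}
Suppose Assumptions~\ref{A1} and~\ref{A3} hold, and let $\nu=\min(\gamma,1)/5$. Under UCB, TS or EG:\\
(i) $\E\sum_{t\le T}J_t\bar s_t^2\le C\ell_T$;\\
(ii) $\sum_{t\le T}\E|\kappa_t-k_t|\le\sum_{t\le T}\E|J_t-J_t^\circ|\le CT^{1-\nu}$.
\end{lemma}

\subsection{Prediction Error of Online Ridge Estimator}\label{sec:pred}

Define the mistake indicator, the error at the two relevant arms, and the uniform error by
\[
m_t=\I(\hp_t\ne\pi_t^*),\qquad u_t=|\delta_t(\hp_t)|+|\delta_t(\pi_t^*)|,\qquad\bar\delta_t=\sup_{\bx,a}|\delta_t(\bx,a)|.
\]

\begin{lemma}{(Consistency and cumulative error)}\label{lem:pred}
Suppose Assumptions~\ref{A1}--\ref{A3} hold with $tp_t/\log t\to\infty$. Under UCB, TS or EG:\\
(i) almost surely, $\bar\delta_t\to0$ and $T^{-1}\sum_{t\le T}(m_t+|J_t-J_t^\circ|)\to0$;\\
(ii) for $P_{\mathcal X}$-almost every $\bx$, both $\kappa_t(\bx)$ and $\Pr\{a_t(\bx)\ne\pi^*(\bx)\}$ tend to $\kappa_\infty$;\\
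(iii) $\sum_{t\le T}u_t^2=O_p(\ell_T^2)$.
\end{lemma}

The rate in (iii) does not involve $p_t$, because clipping serves only to give consistency. Once the estimates are consistent, each arm is played at a linear rate on the contexts where it is optimal. This controls its error on those contexts, even if they do not span $\mathbb R^d$.

\subsection{Asymptotic Normality for DREAM}\label{sec:main}

\begin{thm}{(Asymptotic normality and variance estimation)}\label{thm:main}
Let the data be generated by UCB, TS or EG. Suppose Assumptions~\ref{A1}--\ref{A4} hold with $tp_t/\log t\to\infty$, and $\sup_{\bx}|\hk_t(\bx)-\kappa_t(\bx)|=o_p(1)$. Then $\sqrt T(\widehat V_T-V^*)\stackrel{D}{\longrightarrow}\mathcal N(0,\sigma_{DR}^2)$ and
\[
\widehat\sigma_T^2\stackrel{p}{\longrightarrow}\sigma_{DR}^2=\int\frac{\pi^*(\bx)\sigma_1^2+\{1-\pi^*(\bx)\}\sigma_0^2}{1-\kappa_\infty}\,dP_{\mathcal X}+\Var\{\mu^*(\bx)\}<\infty .
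\]
\end{thm}

The condition $tp_t^2\to\infty$ gives $tp_t\ge\sqrt t$ for large $t$. In view of Lemma~\ref{lem:pred}(ii), Theorem~\ref{thm:main} therefore contains Theorem~3 of SCS, for every margin exponent $\gamma>0$. When $\sigma_{DR}>0$, the Wald interval with center $\widehat V_T$ and standard error $\widehat\sigma_T/\sqrt T$ has the nominal coverage in the limit.

\section{Discussion}\label{sec:disc}

In practice one may override the bandit rule, during a burn-in period or to maintain clipping as in step~(4) of Algorithm~1 of SCS. Such rounds do not enter their proofs, but ours can accommodate them. Suppose that, on the basis of $\F_{t-1}$ and $\bx_t$, a round may be declared \emph{forced}, in which case $a_t$ is any $\G_t$-measurable action. Let $n_t$ count the forced rounds up to $t$. The quantities $J_t$ and $\kappa_t$ now refer to the actions taken, while $J_t^\circ$, $k_t$ and $\kappa_\infty$ remain those of the underlying algorithm. Let
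\[
\boldsymbol G_a=\E\Big(\big[\kappa_\infty\I\{\pi^*(\bx)\ne a\}+(1-\kappa_\infty)\I\{\pi^*(\bx)=a\}\big]\bx\bx^\top\Big)
\]
be the matrix that is inverted in Theorem~2 of SCS.

\begin{coro}{(Forced exploration)}\label{cor:forced}
Theorem~\ref{thm:main} remains true with forced rounds in either of the following cases:\\
(i) $n_t=o(t)$ almost surely, and $\boldsymbol G_0$ and $\boldsymbol G_1$ are invertible;\\
(ii) $n_t=O(tp_t)$ almost surely, and $\E n_t=O(t^{1-\nu'})$ for some $\nu'>0$.\\
In case (i), Assumption~\ref{A4} can be dropped.
\end{coro}

This extension is proved in Appendix~\ref{app:forced} and is not needed for Theorem~\ref{thm:main}. Its conditions have to be checked for the forcing scheme at hand. Forcing a positive fraction of the rounds can change the limiting probability of exploration, and we do not treat that case. It would also be useful to allow ties between the arms, which Assumption~\ref{A3} excludes.

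\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011), `Improved algorithms for linear stochastic bandits', \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Agrawal and Goyal(2013)]{agrawal}
Agrawal, S. and Goyal, N. (2013), `Thompson sampling for contextual bandits with linear payoffs', \emph{International Conference on Machine Learning}.

\bibitem[Chen et al.(2021)]{chen}
Chen, H., Lu, W. and Song, R. (2021), `Statistical inference for online decision making: in a contextual bandit setting', \emph{Journal of the American Statistical Association} 116, 240--255. arXiv:2010.07283.

\bibitem[Hall and Heyde(1980)]{hall}
Hall, P. and Heyde, C. C. (1980), \emph{Martingale Limit Theory and Its Application}, Academic Press.

\bibitem[Hao et al.(2020)]{hao}
Hao, B., Lattimore, T. and Szepesv\'ari, C. (2020), `Adaptive exploration in linear contextual bandit', \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1910.06996.

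\bibitem[Lai and Wei(1982)]{laiwei}
Lai, T. L. and Wei, C. Z. (1982), `Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems', \emph{Annals of Statistics} 10, 154--166.

\bibitem[Luedtke and van der Laan(2016)]{luedtke}
Luedtke, A. R. and van der Laan, M. J. (2016), `Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy', \emph{Annals of Statistics} 44, 713--742.

\bibitem[Papini et al.(2021)]{papini}
Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A. and Pirotta, M. (2021), `Leveraging good representations in linear contextual bandits', \emph{International Conference on Machine Learning}. arXiv:2104.03781.

\bibitem[Shen, Cai and Song(2024)]{scs}
Shen, Y., Cai, H. and Song, R. (2024), `Doubly robust interval estimation for optimal policy evaluation in online learning', \emph{Journal of the American Statistical Association} 119, 2811--2821. arXiv:2110.15501, whose numbering we use.

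\bibitem[Z.~Shen et al.(2026)]{zshen}
Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026), `Efficient inference after directionally stable adaptive experiments', arXiv:2602.21478.

\bibitem[Whitehouse et al.(2026)]{whitehouse}
Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026), `Inference on the value of policy improvement in adaptive experiments', arXiv:2610.15789.

\bibitem[Xiang et al.(2026)]{xiang}
Xiang, L., Wang, Y. and Cai, H. (2026), `Policy optimization and statistical inference for online contextual matrix games', arXiv:2608.17173.

\bibitem[Xu et al.(2024)]{xu}
Xu, Y., Lu, W. and Song, R. (2024), `Linear contextual bandits with interference', arXiv:2409.15682.

\end{thebibliography}

\appendix

\section{Technical Proofs for Main Results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:ridge}}

(i) We have $\det\bA_t(a_t)=\{1+s_t(a_t)^2\}\det\bA_{t-1}(a_t)$. Since $s_t(a_t)^2\le dL^2/\omega$, also $s_t(a_t)^2\le C\log\{1+s_t(a_t)^2\}$. The logarithms telescope to $\sum_a\log\det\{\bA_T(a)/\omega\}\le C\ell_T$.

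\smallskip\noindent
(ii) Fix $a$, write $\bA_t=\bA_t(a)$, and let $\bS_t=\bS_t(a)=\sum_{i\le t}\I(a_i=a)\bx_ie_i$. For each $\bv\in\mathbb R^d$, the process $\exp\{\bv^\top\bS_t-\sigma^2\bv^\top(\bA_t-\omega\bI_d)\bv/2\}$ is a supermartingale that starts at one. So is its average over $\bv\sim\mathcal N_d\{\boldsymbol 0,(\sigma^2\omega)^{-1}\bI_d\}$, which equals
\[
Q_t=\det(\bA_t/\omega)^{-1/2}\exp\{\bS_t^\top\bA_t^{-1}\bS_t/(2\sigma^2)\}.
\]
By the maximal inequality for nonnegative supermartingales, $Z=\log\sup_{t\ge0}Q_t\ge0$ satisfies $\Pr(Z>y)\le e^{-y}$. Since $\widehat{\bb}_t(a)-\bb(a)=\bA_t^{-1}\{\bS_t-\omega\bb(a)\}$,
\[
\big\|\bA_t^{1/2}\{\widehat{\bb}_t(a)-\bb(a)\}\big\|_2^2\le2\bS_t^\top\bA_t^{-1}\bS_t+2\omega\|\bb(a)\|_2^2\le C(1+Z)\ell_t .
\]
The Cauchy--Schwarz inequality gives the bound on $\delta_t(\bx,a)$ with the square-integrable factor $\{C(1+Z)\}^{1/2}$. The variable $\sup_{t,a}|z_{t,a}|/\sqrt{\ell_t}$ is bounded under UCB and EG. Under TS it exceeds $\rho y$, for $y\ge2$, with probability at most $4\sum_{t\ge1}(t+2)^{-y^2/2}\le C3^{-y^2/2}$. Take $K$ to be the largest of this variable and the factors for the two arms. \hfill$\square$

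\subsection{Proof of Lemma~\ref{lem:expl}}

(i) By Lemma~\ref{lem:ridge}(i), it is enough to show that
\begin{equation}\label{eq:charge}
\E(J_t\bar s_t^2\mid\F_{t-1},\bx_t)\le\E\{s_t(a_t)^2\mid\F_{t-1},\bx_t\}.
\end{equation}
When UCB explores, the played arm has an index at least that of the greedy arm and a fitted mean at most that of the greedy arm. Hence $s_t(a_t)=\bar s_t$, and \eqref{eq:charge} follows. Under TS and EG the non-greedy arm has conditional probability $q\le1/2$, which for TS follows from the symmetry of the normal law. Each arm is then played with probability at least $q$. So the right side of \eqref{eq:charge} is at least $q\bar s_t^2$, which is the left side.

\smallskip\noindent
(ii) The first inequality holds because $\kappa_t-k_t=\E(J_t-J_t^\circ\mid\bx_t)$. Under EG, $J_t=J_t^\circ$. Under UCB and TS, $J_t^\circ=0$, and \eqref{eq:band} gives, for $t\le T$,
\[
J_t\le\I(|\Delta_t|\le T^{-1/4})+4T^{1/4}\sqrt{\ell_T}\,KJ_t\bar s_t .
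\]
By the margin condition, the Cauchy--Schwarz inequality and part (i),
\[
\sum_{t\le T}\E J_t\le CT^{1-\gamma/4}+4T^{1/4}\sqrt{\ell_T}\,(T\,\E K^2)^{1/2}(C\ell_T)^{1/2}\le CT^{1-\nu}.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:pred}}

(i) Let $\eta_t=4K\sqrt{\ell_t}\sup_{\bx}\bar s_t(\bx)$. Since $s_t(\bx,a)^2\le dL^2/\lambda_{\min}\{\bA_{t-1}(a)\}$, clipping gives $\bar\delta_t\le\eta_t\to0$ almost surely. Fix $y>0$. By \eqref{eq:band}, for large $t$ the sum $m_t+|J_t-J_t^\circ|$ vanishes unless $|\Delta_t|\le y$. By the strong law, the rounds with $|\Delta_t|\le y$ have limiting frequency at most $Cy^\gamma$. Let $y\downarrow0$ along a sequence.

\smallskip\noindent
(ii) Almost every $\bx$ has $\Delta(\bx)\ne0$. For such $\bx$, \eqref{eq:band} shows that both probabilities differ from $k_t$ by at most $\Pr\{\eta_t\ge|\Delta(\bx)|\}\to0$.

\smallskip\noindent
(iii) By Lemma~\ref{lem:ridge}(ii), it suffices to show that $\sum_{t\le T}s_t(\hp_t)^2$ and $\sum_{t\le T}s_t(\pi_t^*)^2$ are $O_p(\ell_T)$. For the first sum, use $s_t(\hp_t)^2\le s_t(a_t)^2+J_t\bar s_t^2$ with Lemmas~\ref{lem:ridge}(i) and~\ref{lem:expl}(i).

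For the second sum, fix $a$ and put
\[
\bM=\E[\I\{\pi^*(\bx)=a\}\bx\bx^\top],\qquad\bB_t=\frac1t\sum_{i\le t}\I(a_i=\pi_i^*=a)\bx_i\bx_i^\top .
\]
By (i), $\I(a_i=\pi_i^*)=1-J_i^\circ$ outside a set of rounds of frequency zero. The matrices $(1-J_i^\circ)\I(\pi_i^*=a)\bx_i\bx_i^\top$ are independent and bounded, with means $(1-k_i)\bM$. The strong law therefore gives $\bB_t\to(1-\kappa_\infty)\bM$ almost surely.

Let $\bP$ be the orthogonal projection onto the range $W$ of $\bM$. Almost surely every $\bx_i$ with $\pi_i^*=a$ lies in $W$, because $\E\{\I(\pi_i^*=a)(\bv^\top\bx_i)^2\}=0$ for $\bv\perp W$. Thus $\bB_t$ vanishes on $W^\perp$, and its limit is positive definite on $W$. It follows that, for some $b>0$ and all large $t$,
\[
\bA_t(a)\succeq t\bB_t\succeq bt\bP .
\]
For $\bx\in W$, put $\bv=\bA_t(a)^{-1}\bx$. Then
\[
\bv^\top\bA_t(a)\bv=\bx^\top\bP\bv\le\|\bx\|_2\{\bv^\top\bA_t(a)\bv/(bt)\}^{1/2},
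\]
so $\bx^\top\bA_t(a)^{-1}\bx=\bv^\top\bA_t(a)\bv\le\|\bx\|_2^2/(bt)$. Applying this to both arms gives $s_t(\pi_t^*)^2=O(1/t)$ almost surely, and the second sum is $O(\ell_T)$ almost surely. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

We compare $w_t$ with the weight $w_t^\circ=(1-J_t^\circ)/(1-k_t)$, which has mean one and is independent of $(\F_{t-1},\bx_t)$. Both weights are bounded. Since $w_t=0$ unless $a_t=\hp_t$, the $t$th summand in \eqref{eq:V} equals $w_te_t+(1-w_t)\delta_t(\hp_t)+\mu_t^*-m_t|\Delta_t|$. Hence $T(\widehat V_T-V^*)=\sum_{t\le T}(D_t+R_t)$, where
\[
D_t=w_te_t+(1-w_t^\circ)\delta_t(\hp_t)+(\mu_t^*-V^*),\qquad
R_t=(w_t^\circ-w_t)\delta_t(\hp_t)-m_t|\Delta_t| .
\]
Define the bounded variables
\[
g_t=m_t+|J_t-J_t^\circ|+|\kappa_t-k_t|,\qquad h_t=g_t+|\hk_t-\kappa_t| .
\]
The denominators of the weights are bounded away from zero, so $|w_t-w_t^\circ|\le Ch_t$. By Lemma~\ref{lem:pred}(i), the first inequality in Lemma~\ref{lem:expl}(ii), the consistency of $\hk_t$ and bounded convergence,
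\begin{equation}\label{eq:h}
\frac1T\sum_{t\le T}\E h_t\to0 .
\end{equation}

\smallskip\noindent\textbf{Step 1: The remainder is negligible.}
The greedy arm has the larger fitted mean, so $m_t|\Delta_t|\le\delta_t(\hp_t)-\delta_t(\pi_t^*)\le u_t$. This has two consequences:
\[
|R_t|\le Ch_tu_t,\qquad m_t\le\I(|\Delta_t|\le T^{-1/4})+T^{1/2}u_t^2 .
\]
The second, with the margin condition and Lemma~\ref{lem:pred}(iii), gives $\sum_{t\le T}m_t=O_p(T^{1-\nu})$. By Lemma~\ref{lem:expl}(ii), $\sum_{t\le T}g_t^2\le3\sum_{t\le T}g_t=O_p(T^{1-\nu})$. The Cauchy--Schwarz inequality and Assumption~\ref{A4} now yield
\begin{align*}
\sum_{t\le T}|R_t|&\le C\Big(\sum_{t\le T}g_t^2\Big)^{1/2}\Big(\sum_{t\le T}u_t^2\Big)^{1/2}+CT\,\|\hk_t-\kappa_t\|_{2,T}\sum_a\|\delta_t(a)\|_{2,T}\\
&=O_p(T^{(1-\nu)/2}\ell_T)+o_p(\sqrt T)=o_p(\sqrt T).
\end{align*}

\smallskip\noindent\textbf{Step 2: The main term is asymptotically normal.}
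We use the martingale central limit theorem \citep[Corollary~3.1]{hall} in its Lyapunov form: if square-integrable martingale differences satisfy
\[
\frac1T\sum_{t\le T}\E(D_t^2\mid\F_{t-1})\stackrel{p}{\longrightarrow}v,\qquad
\frac1{T^2}\sum_{t\le T}\E(D_t^4\mid\F_{t-1})\stackrel{p}{\longrightarrow}0
\]
for a constant $v$, then $T^{-1/2}\sum_{t\le T}D_t\stackrel{D}{\longrightarrow}\mathcal N(0,v)$.

The three terms of $D_t$ are square-integrable. The first has mean zero given $\G_t$, which determines the other two. The second has mean zero given $(\F_{t-1},\bx_t)$, which determines the third. The third has mean zero given $\F_{t-1}$. So $D_t$ is a martingale difference, its terms are conditionally orthogonal, and
\[
\E(D_t^2\mid\F_{t-1})=\E(w_t^2\sigma_{\hp_t}^2\mid\F_{t-1})+\Var(w_t^\circ)\,\E\{\delta_t(\hp_t)^2\mid\F_{t-1}\}+\Var\{\mu^*(\bx)\}.
\]
The middle term is at most $C\bar\delta_t^2$, which tends to zero almost surely. For the first term,
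\[
\big|w_t^2\sigma_{\hp_t}^2-(w_t^\circ)^2\sigma_{\pi_t^*}^2\big|\le Ch_t,\qquad
\E\{(w_t^\circ)^2\sigma_{\pi_t^*}^2\mid\F_{t-1}\}=\frac{\E\sigma^2_{\pi^*(\bx)}}{1-k_t}.
\]
By \eqref{eq:h}, the variance condition holds with $v=\sigma_{DR}^2$. The fourth-moment condition holds because $\E(D_t^4\mid\F_{t-1})\le C(1+\bar\delta_t^4)$, an almost surely bounded sequence. Together with Step~1, this proves the asymptotic normality.

\smallskip\noindent\textbf{Step 3: The variance estimator is consistent.}
Clipping implies $N_t(a)\to\infty$. The martingale $\sum_{i\le t:\,a_i=a}(e_i^2-\sigma_a^2)/N_i(a)$ has second moment at most $C\sum_{n\ge1}n^{-2}$, so it converges almost surely. Kronecker's lemma gives $N_t(a)^{-1}\sum_{i\le t:\,a_i=a}e_i^2\to\sigma_a^2$. Each residual in $\widehat\sigma_{a,t}^2$ differs from $e_i$ by at most $\bar\delta_{t+1}\to0$. Hence $\widehat\sigma_{a,t}^2\to\sigma_a^2$ almost surely. Since
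\[
\bigg|\frac{\widehat\sigma^2_{\hp_t,t-1}}{1-\hk_t}-\frac{\sigma^2_{\pi_t^*}}{1-k_t}\bigg|\le C\max_a|\widehat\sigma_{a,t-1}^2-\sigma_a^2|+Ch_t ,
\]
\eqref{eq:h} and the law of large numbers show that the first average in \eqref{eq:sig} tends in probability to $\E\sigma^2_{\pi^*(\bx)}/(1-\kappa_\infty)$. Finally, $\sup_{\bx}|f_T(\bx)-\mu^*(\bx)|\le\bar\delta_{T+1}+2\bar\delta_T\to0$. The second average therefore has the same limit as the sample variance of the bounded i.i.d.\ variables $\mu_t^*$, namely $\Var\{\mu^*(\bx)\}$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:forced}}\label{app:forced}

In both cases $n_t=o(t)$ almost surely; in case (ii) this holds because $\sum_j2^{-j}n_{2^j}$ has finite mean. Lemma~\ref{lem:ridge} and the first inequality in Lemma~\ref{lem:expl}(ii) are unchanged, and \eqref{eq:band} and \eqref{eq:charge} hold on unforced rounds. So Lemma~\ref{lem:pred}(i) and \eqref{eq:h} persist, and with them the arguments of Steps~2 and~3. It remains to show that $\sum_{t\le T}|R_t|=o_p(\sqrt T)$.

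\smallskip\noindent\textbf{Case (i).}
The strong-law argument used for $\bB_t$ gives $\bA_t(a)/t\to\boldsymbol G_a$ almost surely. Hence $u_t\le K't^{-1/2}Y_t$ for an almost surely finite $K'$, where $Y_t=t^{-1/2}\{1+\sum_a\|\bS_{t-1}(a)\|_2\}$ satisfies $\E Y_t^2\le C$. For any $\theta\in(0,1)$, splitting the sum at $\theta T$ gives
\[
\frac1{\sqrt T}\,\E\sum_{t\le T}\frac{h_tY_t}{\sqrt t}\le\frac C{\sqrt T}\sum_{t\le T}\Big(\frac{\E h_t}{t}\Big)^{1/2}\le C\sqrt\theta+C\Big(\frac1{\theta T}\sum_{t\le T}\E h_t\Big)^{1/2}.
\]
By \eqref{eq:h}, the left side tends to zero. The claim follows from $|R_t|\le Ch_tu_t$, without Assumption~\ref{A4}.

\smallskip\noindent\textbf{Case (ii).}
Both bounds of Lemma~\ref{lem:expl} on $J_t$ hold when the sums are restricted to unforced rounds. The forced rounds add at most $\E n_T$ to $\sum_{t\le T}\E|J_t-J_t^\circ|$, which only replaces $\nu$ by $\min(\nu,\nu')$. Clipping and $n_t=O(tp_t)$ give $\bar s_t^2=O(1/n_t)$ on forced rounds. These rounds thus add $O(\sum_{n\le T}1/n)=O(\ell_T)$ to $\sum_{t\le T}J_t\bar s_t^2$, almost surely. The proofs of Lemma~\ref{lem:pred}(iii) and Step~1 now apply as written. \hfill$\square$

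\end{document}
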